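\documentclass{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cN}{\mathcal N}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Linear variational autoencoders on low-dimensional data:\\ global convergence and the exact implicit bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On low-dimensional data the loss of a variational autoencoder (VAE) is unbounded below, and the training dynamics decide what is learned. For linear VAEs, Koehler, Mehta, Zhou and Risteski (2022) showed that gradient flow on a simplified loss shrinks the part of the decoder outside the data subspace exponentially, as long as the flow exists and stays bounded. We treat the original loss, with the variances trained through their logarithms, remove both hypotheses, and identify the limit. The flow converges from every initialization. For data of dimension $k$ in $\mathbb R^d$ and any latent dimension $r\ge k$, almost every initialization leaves exactly $k$ active latent coordinates, and the decay outside the data subspace is \emph{doubly} exponential. The learned covariance converges to exactly $\frac{k+1}{d+1}$ times the true one. We also show that the logarithms matter: without them the flow can stop in finite time with the wrong support, from an open set of initializations.
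\end{abstract}

\section{Introduction}

A VAE \citep{kingma} with a trainable decoder variance can drive its loss to $-\infty$ when the data lie on a low-dimensional manifold. \citet{daiwipf} made three predictions for this regime: (1) the decoder variance vanishes, (2) the generator finds the manifold but not the density on it, and (3) the number of vanishing encoder variances is the dimension of the manifold.

\citet{kmzr} showed that a loss tending to $-\infty$ does not force this behavior, even for linear models, and turned to the dynamics. Their main theorem says that gradient flow contracts the decoder towards the data subspace. It assumes that the flow exists and stays bounded, and it concerns a loss from which the encoder variance has been minimized out. They left the original loss and prediction (3) open, and observed the wrong density in simulations.

In this paper we determine the long-time behavior of the linear VAE.
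\begin{itemize}
\item When the {\bf log-variances} are trained, as is usual, gradient flow on the original loss converges from every initialization, and the contraction holds unconditionally. All three predictions hold for almost every initialization, with sharp rates. The error in the density is a single explicit scalar factor.
\item When the decoder's {\bf standard deviation} is trained directly, as in \citet{kmzr}, no such theorem is possible. An open set of initializations reaches loss $-\infty$ in finite time with a decoder of too large a rank.
\end{itemize}

\paragraph{Organization:} Section~\ref{s:results} describes the results informally. Section~\ref{s:landscape} classifies the possible limits, Section~\ref{s:bias} proves the main theorem, and Section~\ref{s:raw} proves the negative result.

\section{Setup}

\paragraph{Data distribution:} The data are $x=Az$, where $z$ is standard Gaussian and $A$ has $d$ rows and rank $k$, with $1\le k<d$. We write $P_\perp$ for the projection onto the orthogonal complement of the column span of $A$. Matrix norms are Frobenius norms.

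\paragraph{Parameterization of the trained model:} The prior is $N(0,I_r)$, the decoder is $N(\tilde Az,\tilde\epsilon^2I_d)$, and the encoder is $N(\tilde Bx,\tilde D)$, with $\tilde\epsilon>0$ and $\tilde D$ positive and diagonal. Writing $\tilde A_j$ for column $j$ of $\tilde A$, the VAE loss is
\begin{equation}\label{e:loss}
L=\frac{\|A-\tilde A\tilde BA\|^2}{2\tilde\epsilon^2}+\frac{\|\tilde BA\|^2}{2}+d\log\tilde\epsilon+\frac12\sum_{j=1}^r\Big(\frac{\tilde D_{jj}\|\tilde A_j\|^2}{\tilde\epsilon^2}+\tilde D_{jj}-\log\tilde D_{jj}\Big).
\end{equation}
The simplified loss of \citet{kmzr} is $L_1=\min_{\tilde D}L$. The minimum is attained at $\tilde D_{jj}=\tilde\epsilon^2/(\|\tilde A_j\|^2+\tilde\epsilon^2)$.

\paragraph{Training dynamics:} Let $s=\log\tilde\epsilon^2$ and $\delta_j=\log\tilde D_{jj}$. For arbitrary $\alpha,\beta>0$ we study
\begin{equation}\label{e:flow}
\frac{d\tilde A}{dt}=-\nabla_{\tilde A}L,\qquad \frac{d\tilde B}{dt}=-\nabla_{\tilde B}L,\qquad \frac{ds}{dt}=-2\alpha\frac{\partial L}{\partial s},\qquad \frac{d\delta_j}{dt}=-2\beta\frac{\partial L}{\partial\delta_j}.
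\end{equation}
Plain gradient flow in the log-variances is $\alpha=\beta=1/2$. In the logarithms of the standard deviations it is $\alpha=\beta=2$. ``Almost every'' refers to Lebesgue measure on all the parameters.

\section{Our Results}\label{s:results}

\paragraph{Linear VAE: the exact limit of gradient flow.}
Theorem 5 of \citet{kmzr} considers gradient flow on $L_1$ in the variables $(\tilde A,\tilde B,\tilde\epsilon)$. In our notation, it says that if the flow exists on $[0,T]$ and $\max_j\|\tilde A_j\|^2+\tilde\epsilon^2\le K$ there, then for $t\le T$ the singular values of $\tilde A$ satisfy
\begin{equation}\label{e:old}
\sum_{i>k}\sigma_i^2(\tilde A(t))\le\|P_\perp\tilde A(t)\|^2\le e^{-t/K}\|P_\perp\tilde A(0)\|^2 .
\end{equation}
For the flow \eqref{e:flow} we prove the following.

\begin{theorem}[Informal version of Theorem~\ref{t:main}]
From every initialization the flow exists for all time, converges, and satisfies \eqref{e:old} for all $t$ with some finite $K$. If $r\ge k$, then from almost every initialization exactly $k$ encoder variances tend to $0$, and
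\[
\tilde\epsilon^2=\Theta(e^{-ct}),\qquad \|P_\perp\tilde A\|=\exp(-\Theta(e^{ct})),\qquad \tilde A\tilde A^T\to\kappa\,AA^T,
\]
where
\begin{equation}\label{e:const}
\kappa=\frac{\alpha k+\beta}{\alpha d+\beta},\qquad c=\frac{\alpha\beta(d-k)}{\alpha k+\beta}.
\end{equation}
\end{theorem}

Since $\kappa<1$, the support is right and the density is wrong. For equal learning rates $\kappa=(k+1)/(d+1)$, whatever the spectrum of the data. The error can be undone after training: read $k$ off $\tilde D$, and multiply the decoder by $\kappa^{-1/2}$.

The intuition is that the encoder variance lags behind a moving target. For an active coordinate, the ratio $\rho=\tilde D_{jj}\|\tilde A_j\|^2/\tilde\epsilon^2$ would tend to $1$ if $\tilde D$ were optimal. Late in training, $\dot s\approx\alpha(k\rho-d)$ and $\dot\delta_j\approx\beta(1-\rho)$. These speeds must agree, which forces $\rho=1/\kappa$. The surplus encoder noise acts as extra weight decay on the decoder. This lag is absent from $L_1$ by construction.

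\paragraph{The role of the parameterization.}
To deduce recovery of the subspace from \eqref{e:old}, one has to let $T\to\infty$. For the flow of \citet{kmzr} this step is not available in general, although their bound is correct.

\begin{theorem}[Informal version of Theorem~\ref{t:raw}]
Let $k<r<d$, and run gradient flow on $L_1$ in $(\tilde A,\tilde B,\tilde\epsilon)$. For almost every initialization the hypotheses of \eqref{e:old} fail with $T=\infty$. From an open set of initializations, the loss tends to $-\infty$ in finite time and $\tilde A$ converges to a matrix of rank $r$.
\end{theorem}

Our results are for continuous time. The constants $\kappa$ and $c$ are explicit, but $K$ and the implied constants depend on the initialization, and we do not estimate them.

\subsection{Related work}

\paragraph{Landscape and dynamics of VAEs.}
The closest work is \citet{kmzr}, whose gradient correlation lemma is the origin of \eqref{e:V} below. Optima and stationary points of linear VAEs were studied by \citet{dai17}, \citet{lucas} and \citet{wang}. \citet{zheng} proved that global minimizers at a fixed, vanishing decoder variance have the right number of active coordinates, also for nonlinear models. These results do not determine where training goes. \citet{ichikawa} derived a high-dimensional limit of SGD for a linear VAE with fixed decoder variance, and analyzed local stability with one or two latent coordinates. The descent directions in Section~\ref{s:landscape} are known ones: activating an unused coordinate \citep{tipping,lucas}, and rotating two decoder columns \citep{dai17,rolinek}. Lagging encoders were linked to posterior collapse by \citet{he}, and \citet{asperti} observed that VAE samples have too little variance. We are not aware of an earlier derivation of \eqref{e:const}.

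\paragraph{Implicit regularization and convergence of gradient flows.}
We split the trajectory into a diverging ray and a convergent offset, as \citet{ji} did for logistic regression. Identity \eqref{e:bal} is a form of the balancedness law \citep{du}. We use the method of \citet{loja} to prove convergence, and the covering argument of \citet{lee} and \citet{panageas} to avoid saddles. Both have to be adapted, because our limits lie at $\tilde\epsilon=0$, where the vector field is singular. \citet{swenson} studied saddle avoidance for flows with a growing penalty, in the case of linear constraints and a prescribed schedule.

\section{VAE Landscape Analysis}\label{s:landscape}

This section classifies the candidate limits, first with $\tilde\epsilon>0$ and then with $\tilde\epsilon=0$. A \emph{strict saddle} is a critical point at which the Hessian has a negative eigenvalue.

\paragraph{Preliminaries and notation.}
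The dynamics commute with rotations of the data space \citep[Lemma 4]{kmzr}. So we assume $AA^T=P\Sigma P^T$, where $P=\binom{I_k}{0}$ and $\Sigma\succ0$ is $k\times k$. The last $d-k$ columns of $\tilde B$ then do not enter the loss and never move. Let $B$ consist of the first $k$ columns, with rows $b_j^T$. Write $W=\tilde A=\binom UV$, where $U$ has $k$ rows, and let $w_j,u_j,v_j$ be the columns of $W,U,V$. Thus $\|P_\perp\tilde A\|=\|V\|$. Put
\begin{gather*}
\gamma=e^s,\quad D_j=e^{\delta_j},\quad \mu_j=\delta_j-s,\quad \lambda_j=e^{\mu_j},\quad \Lambda=\diag(\lambda_j),\quad E=P-WB,\quad M=E\Sigma/\gamma,\\
R=\|E\Sigma^{1/2}\|^2/\gamma,\qquad q_j=b_j^T\Sigma b_j,\qquad \rho_j=\lambda_j\|w_j\|^2,\qquad Q=R+\sum_j(q_j+\rho_j+D_j).
\end{gather*}
We split $M=\binom{M_1}{M_2}$ in the same way as $W$. Then $2L=Q+ds-\sum_j\delta_j$, and \eqref{e:flow} reads
\begin{equation}\label{e:ode}
\dot W=MB^T-W\Lambda,\quad \dot B=W^TM-B\Sigma,\quad \dot s=\alpha\Big(R+\sum_j\rho_j-d\Big),\quad \dot\delta_j=\beta(1-\rho_j-D_j).
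\end{equation}
This is the gradient flow of $L$ for a constant inner product, in which the squared speed is
\[
H^2:=\|\dot W\|^2+\|\dot B\|^2+\frac{\dot s^2}{2\alpha}+\sum_j\frac{\dot\delta_j^2}{2\beta}=-\dot L .
\]

\subsection{Positive decoder variance}

\begin{lemma}\label{l:finite}
If $r\ge k$, every critical point of $L$ or of $L_1$ is a strict saddle.
\end{lemma}
\begin{proof}
Consider a critical point of $L$ and let $T=M\Sigma^{-1}M^T$, a positive semidefinite matrix of rank at most $k$. By \eqref{e:ode}, $b_j=\Sigma^{-1}M^Tw_j$, $Tw_j=\lambda_jw_j$ and $\lambda_j=1/(\|w_j\|^2+\gamma)$.

Suppose $\langle w_i,w_j\rangle\ne0$ for some $i\neq j$. Then $\lambda_i=\lambda_j$, so $\|w_i\|=\|w_j\|$. Rotate the pairs $(w_i,w_j)$ and $(b_i,b_j)$ by the same angle $\phi$, keeping $\tilde D$ optimal. This preserves $WB$ and $\sum_lq_l$, and the two squared column norms become $\|w_i\|^2\pm\langle w_i,w_j\rangle\sin2\phi$. The loss changes by
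\begin{equation}\label{e:rot}
\frac12\log\Big(1-\frac{\langle w_i,w_j\rangle^2\sin^22\phi}{(\|w_i\|^2+\gamma)^2}\Big),
\end{equation}
which has negative second derivative at $\phi=0$.

Otherwise the nonzero columns are orthogonal eigenvectors of $T$, and there are $n\le k$ of them. Each satisfies $\rho_j+\gamma\lambda_j=1$. Also $d=R+\sum_j\rho_j$ and $R=\gamma\Tr T$. So the remaining eigenvalues of $T$ sum to $(d-n)/\gamma$, and at most $k-n$ of them are nonzero. As $d>k$, we get $n<k$ and a unit vector $y$ with $y^TTy>1/\gamma$. Since $n<r$, some $w_j$ is zero, and then $b_j=0$ and $D_j=1$. Setting $w_j=\phi y$ and $b_j=\phi\Sigma^{-1}M^Ty$ changes the loss by $\frac12\phi^2(1/\gamma-y^TTy)+O(\phi^4)$.

Finally, a critical point of $L_1$ with its optimal $\tilde D$ is critical for $L$. Since $L_1\le L$ with equality at that point, the negative curvature passes to $L_1$.
\end{proof}

\subsection{Vanishing decoder variance}

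Fix a set $S\subseteq\{1,\dots,r\}$ of size $m$, which will be the set of active coordinates. Let
\[
\omega=\frac1\alpha+\frac m\beta,\qquad c_m=\frac{d-m}{\omega},\qquad \kappa_m=\frac{\alpha m+\beta}{\alpha d+\beta},
\]
so that $c_k=c$ and $\kappa_k=\kappa$. We make a linear change of variables to
\[
Y=\frac s\alpha+\sum_{j\in S}\frac{\delta_j}\beta,\qquad p=\big(W,B,(\mu_j)_{j\in S},(\delta_j)_{j\notin S}\big),
\]
and put $\tau=e^{Y/\omega}$. Define the following analytic functions of $p$:
\begin{gather*}
\chi=\exp\Big(\frac1{\beta\omega}\sum_{j\in S}\mu_j\Big),\qquad \Phi=\chi^{1/2}\big(E\Sigma^{1/2},(D_j^{1/2}w_j)_{j\notin S}\big),\qquad J=\frac1{2\chi}\sum_{j\in S}\lambda_j,\\
F=\frac12\sum_jq_j+\frac12\sum_{j\in S}\Big(\rho_j-\frac{\mu_j}{\kappa_m}\Big)+\frac12\sum_{j\notin S}(D_j-\delta_j).
\end{gather*}
In these variables training is a penalty method for minimizing $F$ on $\cN=\{\Phi=0\}$.

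\begin{lemma}[Removing the drift]\label{l:coords}
We have $\tau=\chi\gamma$ and $L=c_mY/2+G(p,\tau)$, where $G=\|\Phi\|^2/(2\tau)+F+\tau J$. For a constant inner product on $p$-space, the flow is
\begin{equation}\label{e:pY}
\dot p=-\nabla_pG,\qquad \dot Y=m-d+\xi,\qquad \xi:=R+\sum_{j\notin S}\rho_j-\sum_{j\in S}D_j=-2\tau\,\partial_\tau G .
\end{equation}
The derivative $\Phi'$ is surjective on $\cN$, and $\cN$ is empty unless $m\ge k$.
\end{lemma}
\begin{proof}
The first two claims follow from the identities
\[
Y=\omega s+\frac1\beta\sum_{j\in S}\mu_j,\qquad ds-\sum_{j\in S}\delta_j=c_mY-\frac1{\kappa_m}\sum_{j\in S}\mu_j .
\]
The direction that raises $s$ and all $\delta_j$, $j\in S$, equally leaves $p$ fixed. In the inner product defining $H$, it is orthogonal to the level sets of $Y$. So $(p,Y)$ is an orthogonal splitting, which gives the equation for $p$. Summing equations in \eqref{e:ode} gives the one for $Y$. On $\cN$ we have $W_SB_S=P$, where $W_S$ and $B_S$ keep the columns and rows in $S$. Hence $B_S$ has rank $k$, and varying $W_S$ produces any variation of $E$. The other components of $\Phi$ are controlled by the $w_j$ with $j\notin S$.
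\end{proof}

Gradients, adjoints and norms in $p$ will refer to this inner product. Near the manifold $\cN$ define
\[
\Gamma=\Phi'\Phi'^T,\qquad \nu_0=-\Gamma^{-1}\Phi'\nabla F,\qquad \grad F=\nabla F+\Phi'^T\nu_0,\qquad F_1=J-\tfrac12\|\nu_0\|^2 .
\]
On $\cN$, the vector $\grad F$ is the gradient of $F|_\cN$. We will need $F_1$ to handle the case $m=d$, where the drift $c_m$ vanishes.

\begin{lemma}[Limiting landscape]\label{l:crit}
At a critical point of $F|_\cN$ we have $w_j=0$, $b_j=0$ and $D_j=1$ for $j\notin S$. Moreover:
\begin{enumerate}
\item Unless the point is a strict saddle of $F|_\cN$, we have $m=k$, $V=0$, $UU^T=\kappa\Sigma$ and $B_S\Sigma B_S^T=\kappa^{-1}I_k$, and the $u_j$, $j\in S$, are orthogonal eigenvectors of $\Sigma$.
\item $F_1$ takes finitely many values on the critical set. They are positive if $m>k$.
\end{enumerate}
\end{lemma}
\begin{proof}
At a critical point, $F+\langle\nu,\Phi\rangle$ is stationary for the fixed multiplier $\nu=\nu_0=(\nu^E,(\nu^j)_{j\notin S})$. In this proof let $M=\chi^{1/2}\nu^E\Sigma^{1/2}$. For $j\notin S$ we have $w_j=0$, and the derivatives in $b_j,w_j,\delta_j$ give $b_j=0$, $\nu^j=0$, $D_j=1$. Discard these coordinates. The other derivatives give
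\[
\rho_j=1/\kappa_m,\qquad MB^T=W\Lambda,\qquad W^TM=B\Sigma .
\]
As $WB=P$, the second equation implies $MP^T=W\Lambda W^T$. Hence $V=0$, $M_2=0$ and $M_1=U\Lambda U^T$. The third equation implies $UU^TM_1=\Sigma$. The product of the positive definite matrices $UU^T$ and $M_1$ is thus symmetric, so they commute with each other and with $\Sigma$. With $T=M_1^2\Sigma^{-1}$ we obtain $Tu_j=\lambda_ju_j$.

If $\langle u_i,u_j\rangle\ne0$ for some $i\ne j$, then $\lambda_i=\lambda_j$ and $\|u_i\|=\|u_j\|$. Rotate as in Lemma~\ref{l:finite}, adjusting $\mu_i,\mu_j$ to keep $\rho_i,\rho_j$ fixed. This curve stays in $\cN$, and $F$ changes by $1/\kappa_m$ times \eqref{e:rot} with $\gamma=0$. So the point is a strict saddle. Otherwise the $u_j$ are nonzero, orthogonal and span $\mathbb R^k$. Then $m=k$, $M_1=\kappa^{-1}I$, $UU^T=\kappa\Sigma$ and $B\Sigma B^T=U^TU\Lambda=\kappa^{-1}I$. Orthogonal columns of $U$ are eigenvectors of $UU^T$, so item 1 follows.

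For item 2, note that $F_1=(\sum_{j\in S}\lambda_j-\Tr T)/(2\chi)$. Some $k$ of the $u_j$ form an eigenbasis of $T$, so $\Tr T$ is the sum of $k$ of the $\lambda_j$. This gives positivity for $m>k$, and it remains to show that the $\lambda_j$ lie in a finite set. The eigenspace $\mathcal E$ of $T$ with eigenvalue $\lambda$ is invariant under $\Sigma$ and $M_1$, and $M_1=\sqrt\lambda\,\Sigma^{1/2}$ on it. Taking traces,
\[
\sqrt\lambda\,\Tr(\Sigma^{1/2}|_{\mathcal E})=\#\{j\in S:\lambda_j=\lambda\}/\kappa_m .
\]
The trace on the left is a sum of some of the eigenvalues of $\Sigma^{1/2}$, which leaves finitely many possibilities for $\lambda$.
\end{proof}

\section{Implicit bias of gradient flow in Linear VAE}\label{s:bias}

We now show that the flow reaches one of the points classified above, and almost never a strict saddle.

\begin{theorem}[Exact implicit bias]\label{t:main}
Let $1\le k<d$, $r\ge1$ and $\alpha,\beta>0$. For every initialization, the solution of \eqref{e:flow} exists on $[0,\infty)$, the parameters $(\tilde A,\tilde B,\tilde D,\tilde\epsilon)$ converge, and there is $K<\infty$ such that \eqref{e:old} holds for all $t\ge0$.

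Suppose also that $r\ge k$, and let $\kappa,c$ be as in \eqref{e:const}. For almost every initialization there is a set $S$ of exactly $k$ latent coordinates such that:
\begin{enumerate}
\item $e^{ct}\tilde\epsilon^2$ and $e^{ct}\tilde D_{jj}$, $j\in S$, have finite positive limits, while $\tilde D_{jj}\to1$ for $j\notin S$.
\item The columns of $\tilde A$ outside $S$ tend to zero, and those in $S$ tend to orthogonal eigenvectors of $AA^T$. Moreover $\tilde A\tilde BA\to A$ and $\tilde A\tilde A^T\to\kappa AA^T$.
\item For some $K<\infty$ and all $t\ge0$,
\[
e^{-K(e^{ct}-1)}\|P_\perp\tilde A(0)\|^2\le\|P_\perp\tilde A(t)\|^2\le e^{-(e^{ct}-1)/K}\|P_\perp\tilde A(0)\|^2 .
\]
\end{enumerate}
\end{theorem}

The main difficulty is compactness. The loss can release an unbounded amount of energy, and latent coordinates could in principle switch on and off forever. Below, $C$ denotes a finite constant that may depend on the trajectory but not on time.

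\paragraph{A priori bounds.}
The nonnegative part $Q$ of the loss decreases when the flow is fast, and turns out to be bounded when the flow is slow.

\begin{lemma}[Global existence]\label{l:apriori}
The flow exists on $[0,\infty)$. The quantities $\gamma$, $Q$, $\|B\|$, $|\dot s|$, $|\dot\delta_j|$ and $\int_t^{t+1}H^2$ are bounded uniformly in $t$.
\end{lemma}
\begin{proof}
Since $2L\ge ds$ and $L$ decreases, $\gamma$ is bounded. By \eqref{e:ode}, $\dot s\ge-\alpha d$ and $\dot\delta_j\le\beta$, so
\begin{equation}\label{e:Q}
\dot Q\le C_0-2H^2,\qquad C_0=\alpha d^2+\beta r .
\end{equation}
As $Q\ge0$, we get $2\int_0^tH^2\le Q(0)+C_0t$. The trajectory therefore has finite length on bounded time intervals, and exists for all time.

We claim that $Q\le C_1$ at all times when $H^2\le C_0$, for some constant $C_1$. At such times the last two equations of \eqref{e:ode} bound $R$, $\rho_j$ and $D_j$. They also bound $WB$, because $\|E\Sigma^{1/2}\|^2=\gamma R$. It remains to bound $b_j$. Eliminating $M$ from the first two equations gives
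\begin{equation}\label{e:bal}
B\Sigma b_j=W^T(\dot w_j+\lambda_jw_j)-\dot Bb_j .
\end{equation}
Entry $j$ of this identity is $q_j=\rho_j+\langle w_j,\dot w_j\rangle-\langle b_j,\dot b_j\rangle$. If $\|w_j\|\le1$, it gives $q_j\le C(1+\|b_j\|)$, which bounds $b_j$. If $\|w_j\|>1$, then $\|\lambda_jw_j\|\le\rho_j$. Taking the inner product of \eqref{e:bal} with $y=B\Sigma b_j$ gives
\[
\|y\|^2\le\|WB\Sigma\|\,\|b_j\|(H+\rho_j)+H\|y\|\,\|b_j\| .
\]
Hence $q_j^2\le\|y\|^2\le C(\|b_j\|+\|b_j\|^2)$, which again bounds $b_j$. This proves the claim.

By \eqref{e:Q}, $\dot Q<0$ whenever $Q>C_1$. So $Q\le\max(Q(0),C_1)$ for all $t$. The other bounds follow from \eqref{e:ode} and by integrating \eqref{e:Q}.
\end{proof}

We have not yet bounded $W$. The last $d-k$ rows of its equation give
\begin{equation}\label{e:V}
\dot V=-\frac1\gamma V(B\Sigma B^T+\tilde D),\qquad \frac12\frac d{dt}\|V\|^2=-R_2-\sum_j\lambda_j\|v_j\|^2,
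\end{equation}
where $R=R_1+R_2$ with $R_i=\gamma\|M_i\Sigma^{-1/2}\|^2$. The next lemma shows that $\rho_j$ is small on average while $\lambda_j$ is large.

\begin{lemma}\label{l:avg}
Let $z_j=1/\lambda_j$. As $a\to\infty$, uniformly in $t\ge a$,
\[
\int_a^t\rho_j\le o(1)+Cz_j(a)+C\int_a^tz_j,\qquad \int_a^tR\le o(1)+C\gamma(a)+C\int_a^t\gamma .
\]
\end{lemma}
\begin{proof}
By \eqref{e:V}, $R_2$ and $\lambda_j\|v_j\|^2$ are integrable on $[0,\infty)$. They account for the $o(1)$ terms. Multiplying the equation for $\dot B$ by $B^T$ gives
\begin{equation}\label{e:M1}
M_1=B^T\dot B+B^TB\Sigma+E^TM,\qquad\text{where }\|E^TM\|\le CR .
\end{equation}
So $\|M_1\|^2\le C(1+H^2)$, and $R_1\le C\gamma(1+H^2)$. From $\dot u_j=M_1b_j-\lambda_ju_j$ and Young's inequality,
\[
\lambda_j\|u_j\|^2\le Cz_j(1+H^2)-\frac d{dt}\|u_j\|^2 .
\]
Also $\|u_j(a)\|^2\le\rho_j(a)z_j(a)\le Cz_j(a)$. Finally, for $y=\gamma$ or $y=z_j$, the function $\log y$ is Lipschitz by Lemma~\ref{l:apriori}. Cutting $[a,t]$ into unit intervals, on each of which $\int H^2\le C$, gives $\int_a^ty(1+H^2)\le Cy(a)+C\int_a^ty$.
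\end{proof}

\paragraph{Analysis when the decoder variance vanishes.}
For a trajectory with $\gamma\to0$, define its \emph{active set} $S=\{j:D_j\to0\}$. We use the variables of Lemma~\ref{l:coords} for this $S$.

\begin{lemma}[Compactness]\label{l:compact}
Suppose $\gamma\to0$. Then $k\le m\le d$, $p$ is bounded, $\tau\to0$, $\Phi(p)\to0$, $G$ converges, and $\int_0^\infty\|\dot p\|^2<\infty$. If $m<d$, then $\tau$ decays exponentially and $\int_0^\infty|\xi|<\infty$.
\end{lemma}
\begin{proof}
\emph{Step 1: $D_j\to1$ for $j\notin S$.} The function $y=1/D_j$ satisfies $\dot y=\beta(1-y)+\beta\rho_jy$. Fix a finite $N>\max(1,\liminf y)$. If $y(a)\le N$, then $y\le CN$ on $[a,a+1]$, since $\log y$ is Lipschitz. So $z_j=\gamma y=o(1)$ there as $a\to\infty$, and $\int_a^{a+1}\rho_j=o(1)$ by Lemma~\ref{l:avg}. Therefore
\[
y(a+h)-1=e^{-\beta h}(y(a)-1)+o(1),\qquad 0\le h\le1 .
\]
For large $a$ this gives $y(a+1)\le N$ again. Iterating yields $y\to1$.

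\emph{Step 2: $\lambda_j$ is bounded at good times for $j\in S$.} Call a time $a$ \emph{$N$-good} if $s(t)-s(a)\le N+\beta(t-a)/4$ for all $t\ge a$. Let $j\in S$ and let $a$ be large, so that $D_j\le1/8$ from then on. By Lemma~\ref{l:avg} there are constants $\zeta,C_2>0$ such that, as long as $z_j\le\zeta$ on $[a,t]$,
\[
\delta_j(t)-\delta_j(a)=\beta\int_a^t(1-\rho_j-D_j)\ge\tfrac34\beta(t-a)-C_2 .
\]
If $a$ is $N$-good, this implies $z_j(t)\le e^{N+C_2}z_j(a)$. Were $z_j(a)<\zeta e^{-N-C_2}$, then $z_j$ would stay below $\zeta$ forever and $\delta_j$ would tend to $+\infty$, which is impossible. So $\lambda_j(a)\le Ce^N$ at all large $N$-good times.

\emph{Step 3: all large times are good.} Since $s\to-\infty$, it attains a maximum on each half-line $[t,\infty)$. So there are arbitrarily large $0$-good times. At these times Steps 1 and 2 give
\[
2L=Q-\sum_{j\notin S}\delta_j-\sum_{j\in S}\mu_j+(d-m)s\ge(d-m)s-C .
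\]
As $L$ is bounded above, $m\le d$. For $j\notin S$ we have $z_j\le C\gamma$, so Lemma~\ref{l:avg} gives
\begin{equation}\label{e:xi}
\int_a^t\Big(R+\sum_{j\notin S}\rho_j\Big)\le C+C\int_a^t\gamma .
\end{equation}
Now $2L+\beta Y=(d+\beta/\alpha)s+Q-\sum_{j\notin S}\delta_j$, and the last two terms are bounded. Since $L$ decreases, \eqref{e:pY} and \eqref{e:xi} imply
\begin{equation}\label{e:s}
(d+\beta/\alpha)\big(s(t)-s(a)\big)\le C-\beta(d-m)(t-a)+C\int_a^t\gamma .
\end{equation}
Because $\gamma\to0$, there is one $N$ for which all large times are $N$-good. Hence $\mu_j\le C$ and $D_j\le C\gamma$ for $j\in S$. If $m<d$, then \eqref{e:s} shows that $\gamma$ decays exponentially, and $|\xi|$ is integrable by \eqref{e:xi}.

\emph{Step 4: a Lyapunov function.} By \eqref{e:pY},
\[
\dot G=-\|\dot p\|^2-\frac{\xi\dot Y}{2\omega}\le-\|\dot p\|^2+\frac{c_m}2\xi .
\]
The last term is integrable if $m<d$ and zero if $m=d$, so $G$ is bounded above. On the other hand $2G=Q-\sum_{j\notin S}\delta_j-\kappa_m^{-1}\sum_{j\in S}\mu_j$, with $\mu_j\le C$ for $j\in S$. So $G$ is bounded below, and so is each $\mu_j$. It follows that $G$ converges and $\int\|\dot p\|^2<\infty$. It also follows that $\|w_j\|^2=\rho_j/\lambda_j$ is bounded for every $j$, so $p$ is bounded. Finally $\tau=\chi\gamma\le C\gamma$ and $\|\Phi\|^2\le\tau Q\to0$. Thus $\cN$ is nonempty and $m\ge k$.
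\end{proof}

\paragraph{Convergence and avoidance of saddles.}
The remaining two lemmas are proved in Appendix~\ref{s:app}.

\begin{lemma}[Convergence]\label{l:conv}
If $\gamma\not\to0$, the trajectory converges to a critical point of $L$. If $\gamma\to0$, then $p$ converges to a critical point of $F|_\cN$.
\end{lemma}

\begin{lemma}[Avoidance of saddles]\label{l:avoid}
The initializations for which the limit in Lemma~\ref{l:conv} is a strict saddle form a null set.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Existence and convergence follow from Lemmas~\ref{l:apriori} and~\ref{l:conv}. In both cases of Lemma~\ref{l:conv}, each $\lambda_j$ has a limit in $(0,\infty]$. So $\lambda_j\ge1/K$ for all $j$ and $t$, for some $K$, and \eqref{e:V} gives the second inequality of \eqref{e:old}. The first is the Eckart--Young theorem, since $\binom U0$ has rank at most $k$.

Let $r\ge k$. By Lemmas~\ref{l:finite} and~\ref{l:avoid}, for almost every initialization $\gamma\to0$ and the limit of $p$ is not a strict saddle. Lemma~\ref{l:crit} then gives $|S|=k$, item 2, and $D_j\to1$ for $j\notin S$. Since $k<d$, $\xi$ is integrable, so $Y+(d-k)t$ converges. Hence $e^{ct}\tau$ has a finite positive limit. So do $e^{ct}\gamma=e^{ct}\tau/\chi$ and $e^{ct}D_j=e^{ct}\gamma\lambda_j$ for $j\in S$. This is item 1.

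By Lemma~\ref{l:crit}, the positive definite matrix $B\Sigma B^T+\tilde D$ converges to a diagonal matrix with entries $1/\kappa$ on $S$ and $1$ elsewhere. So the eigenvalues of $(B\Sigma B^T+\tilde D)/\gamma$ lie in $[e^{ct}/C,\,Ce^{ct}]$ for all $t\ge0$. Integrating \eqref{e:V} gives item 3.
\end{proof}

\section{The role of the parameterization}\label{s:raw}

We now replace \eqref{e:flow} by plain gradient flow without logarithms.

\begin{theorem}[Collapse in finite time]\label{t:raw}
Let $k\le r<d$, and consider gradient flow on $L_1$ in $\Theta=(\tilde A,\tilde B,\tilde\epsilon)$.
\begin{enumerate}
\item The initializations for which the flow exists on $[0,\infty)$ with $\tilde A$ and $\tilde\epsilon$ bounded form a null set.
\item From a nonempty open set of initializations, the flow ends at a finite time, at which $\tilde\epsilon\to0$, the loss tends to $-\infty$, and $(\tilde A,\tilde B)$ converges with $\lim\tilde A$ of rank $r$. The same holds for gradient flow on $L$ in $(\tilde A,\tilde B,\tilde D,\tilde\epsilon)$.
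\end{enumerate}
\end{theorem}
\begin{proof}
For both flows, $W$ and $B$ obey \eqref{e:ode}, and $\dot\gamma=2(R+\sum_j\rho_j-d)$. For $L_1$ we have $\rho_j=\|w_j\|^2/(\|w_j\|^2+\gamma)\le1$.

For item 1, take a trajectory on $[0,\infty)$ with $W$ and $\gamma$ bounded. By \eqref{e:bal}, $\frac d{dt}(\|b_j\|^2-\|w_j\|^2)=2(\rho_j-q_j)$. This is negative when $b_j$ is large, so $B$ is bounded. If $\gamma\not\to0$, the trajectory converges to a critical point by fact (\L3) of Appendix~\ref{s:app}. This point is a strict saddle by Lemma~\ref{l:finite}, so the initialization lies in a null set (see the end of the proof of Lemma~\ref{l:avoid}).

Suppose instead that $\gamma\to0$. From $\gamma\le e^{2L_1/d}$ and $\dot L_1=-\|\dot\Theta\|^2$ we get $\int\gamma\|\dot\Theta\|^2<\infty$. Also $\int R_2<\infty$ by \eqref{e:V}. So $\gamma\|\dot\Theta\|^2+R_2\to0$ along some sequence of times tending to infinity. Along it $\dot\gamma\to0$, so $R+\sum_j\rho_j\to d$. By \eqref{e:M1}, $R_1\le C\gamma(1+R+\|\dot B\|)^2\to0$. Hence $\sum_j\rho_j\to d>r$, a contradiction.

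For item 2, take $W_0=h\binom{I_r}0$ and $B_0=h^{-1}\binom{I_k}0$, so that $W_0B_0=P$. For small $h>0$ there is a closed ball $\mathcal B$ around $(W_0,B_0)$ on which $W$ has rank $r$ and $\sigma_k^2(B\Sigma^{1/2})\ge2d+1$. Let $N=\|M\Sigma^{-1/2}\|$, so that $R=\gamma N^2$. Consider the region
\[
(W,B)\in\mathcal B,\qquad N\le N_0,\qquad \max_j|\rho_j-1|\le\frac1{4r},\qquad 0<\gamma\le\gamma_0 .
\]
In it $\|\lambda_jw_j\|=\rho_j/\|w_j\|$ is bounded. So, with $C_1$ depending only on $\mathcal B$ and $\Sigma$,
\[
\frac12\frac d{dt}(\gamma N)^2=-\gamma\big(\langle MB^T,\dot W\rangle+\langle W^TM,\dot B\rangle\big)\le-\gamma\big((2d+1)N^2-C_1N\big).
\]
As $\dot\gamma\ge-2d$, this gives $\gamma\dot N\le C_1-N$ when $N>0$. Choose $N_0=C_1+1$, so that the flow cannot leave through $N=N_0$.

In the region, $\dot W$ and $\dot B$ are bounded independently of $\gamma_0$. For small $\gamma_0$ we also have $\dot\gamma\le2(\gamma N_0^2-3/4)\le-1$. For $L_1$, the condition on $\rho_j$ then holds automatically. For $L$, we have $D_j=\rho_j\gamma/\|w_j\|^2\le C\gamma$ and
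\[
\frac d{dt}\log\rho_j=\frac{1-\rho_j-D_j}{2D_j^2}+O(1/\gamma).
\]
For small $\gamma_0$ the first term dominates at $|\rho_j-1|=1/(4r)$, and it points inward.

Start in the interior of the region, with $(W,B)$ in the concentric open ball of half the radius. This is a nonempty open set. For small $\gamma_0$, the variance $\gamma$ reaches $0$ by time $\gamma_0$, before $(W,B)$ can leave $\mathcal B$. The pair $(W,B)$ has bounded speed, so it converges in $\mathcal B$. Finally $2L=Q-\sum_j\mu_j+(d-r)s\to-\infty$, because $Q$ and the $\mu_j$ are bounded in the region.
\end{proof}

\appendix
\section{Deferred Proofs from Section~\ref{s:bias}}\label{s:app}

We use three classical results of {\L}ojasiewicz about real analytic functions $f,g$. See \citet[Section 6]{bm} for the first two, and \citet{loja} or \citet{absil} for the third.
\begin{itemize}
\item[(\L1)] Near any point $x_0$, $|f-f(x_0)|\le C\|\nabla f\|^{1+\vartheta}$ for some $C,\vartheta>0$.
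\item[(\L2)] If $f$ vanishes on the zero set of $g$ near $x_0$, then $|f|\le C|g|^\vartheta$ near $x_0$ for some $C,\vartheta>0$.
\item[(\L3)] A gradient trajectory of $f$ that has an accumulation point as $t\to\infty$ converges to it, and that point is critical.
\end{itemize}
We also use an elementary estimate, obtained by differentiating $\|y\|$. If $\tau\dot y=-\Gamma_1(t)y+f(t)$, with $0<\tau\le1$, $\Gamma_1\succeq c_0I\succ0$ and $\|f\|\le C_1$ for large $t$, then
\begin{equation}\label{e:fast}
\limsup_{t\to\infty}\|y\|\le C_1/c_0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:conv}]
Suppose $\gamma\not\to0$. Then $s$ is bounded along some sequence $t_n\to\infty$. The $\delta_j$ and $2L=Q+ds-\sum_j\delta_j$ are bounded above, so the $\delta_j(t_n)$ are bounded. So are $\|w_j\|^2=\rho_j/\lambda_j$ and $B$ at these times. Now apply (\L3).

For the rest of the proof suppose $\gamma\to0$, so that Lemma~\ref{l:compact} applies.

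\emph{Step 1: the fast variables.} The point $p$ approaches a compact subset of $\cN$, so $\Gamma$ is uniformly positive definite for large $t$. Let $\nu=\Phi/\tau$ and $\ell=\dot\tau/\tau$. By Lemma~\ref{l:apriori}, $\ell$ is bounded. Equations \eqref{e:pY} become
\begin{equation}\label{e:slow}
\dot p=-\nabla F-\Phi'^T\nu-\tau\nabla J,\qquad \ell=-c_m+\frac\tau\omega(\|\nu\|^2-2J).
\end{equation}
Differentiating $\Phi=\tau\nu$ gives $\tau\dot\nu=-(\Gamma+\tau\ell)\nu+\Gamma\nu_0-\tau\Phi'\nabla J$. By \eqref{e:fast}, $\nu$ is bounded, and hence so is $\dot p$. The error $e=\nu-\nu_0(p)$ satisfies
\begin{equation}\label{e:err}
\tau\dot e=-\Gamma e+\tau g,\qquad \tau\frac d{dt}\Big(\frac e\tau\Big)=-(\Gamma+\tau\ell)\frac e\tau+g,\qquad g:=-\ell\nu-\Phi'\nabla J-\nu_0'\dot p .
\end{equation}
Since $g$ is bounded, \eqref{e:fast} gives $e=O(\tau)$.

Let $\bar p$ be the point of $\cN$ nearest to $p$. The vector $p-\bar p$ is normal to $\cN$ and has size $O(\|\Phi\|)=O(\tau)$. Therefore
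\[
F(p)-F(\bar p)=-\langle\nu_0(\bar p),\Phi'(\bar p)(p-\bar p)\rangle+O(\tau^2)=-\tau\|\nu_0(\bar p)\|^2+O(\tau^2).
\]
It follows that
\begin{equation}\label{e:exp}
\dot p=-\grad F(\bar p)+O(\tau),\qquad G=F(\bar p)+\tau F_1(\bar p)+O(\tau^2),\qquad \partial_\tau G=F_1(\bar p)+O(\tau).
\end{equation}

\emph{Step 2: the limit set.} The function $\|\grad F(p(t))\|=\|\dot p\|+O(\tau)$ is Lipschitz in $t$, and $\int\|\dot p\|^2<\infty$, so it tends to $0$. The set $\Omega$ of accumulation points of $p$ is thus a compact connected set of critical points of $F|_\cN$. On $\Omega$, $F$ equals $F^*:=\lim G$. By Lemma~\ref{l:crit}, $F_1$ takes a single value $F_1^*$ on $\Omega$ and at all critical points near $\Omega$.

We claim that $\tau=O(1/t)$ and $\dot\tau=O(1/t^2)$. If $m<d$, both decay exponentially. If $m=d$, then $\frac d{dt}(1/\tau)=2\partial_\tau G/\omega\to2F_1^*/\omega$, which is positive by Lemma~\ref{l:crit}. The claim follows in both cases.

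\emph{Step 3: finite length.} In charts of $\cN$ covering $\Omega$, apply (\L1) to $F$, and (\L2) to $F_1-F_1^*$ and $\|\grad F\|^2$. By compactness and \eqref{e:exp}, there is $\vartheta\in(0,1)$ such that for large $t$,
\[
|F(\bar p)-F^*|\le C(\|\dot p\|+1/t)^{1+\vartheta},\qquad |F_1(\bar p)-F_1^*|\le C(\|\dot p\|+1/t)^{\vartheta}.
\]
So $\hat G=G-F^*-\tau F_1^*$, which tends to $0$, satisfies $|\hat G|\le C(\|\dot p\|+1/t)^{1+\vartheta}$. By Young's inequality,
\[
\frac{d\hat G}{dt}=-\|\dot p\|^2+\dot\tau(\partial_\tau G-F_1^*)\le-\|\dot p\|^2+Ct^{-2}(\|\dot p\|+1/t)^\vartheta\le-\tfrac12\|\dot p\|^2+Ct^{-2-\vartheta}.
\]
Let $\psi=(\|\dot p\|^2+t^{-2-\vartheta})^{1/2}$ and $I(t)=\int_t^\infty\psi^2$. Integrating the last display, and using that $\psi$ is bounded, we get
\[
I\le C\big(\|\dot p\|^{1+\vartheta}+t^{-1-\vartheta}\big)\le C\psi^\sigma,\qquad \sigma=\frac{2+2\vartheta}{2+\vartheta}>1 .
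\]
Hence $\psi\le C\psi^2I^{-1/\sigma}=-C'\frac d{dt}I^{1-1/\sigma}$. So $\int\|\dot p\|<\infty$, and $p$ converges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:avoid}]
We adapt the cone argument behind the center-stable manifold theorem. Fix $S$ with $k\le m\le d$, and a strict saddle $p_*$ of $F|_\cN$ with Hessian $\mathcal H$.

\emph{Step 1: local coordinates.} Let $x$ be the orthogonal projection of $p-p_*$ onto the tangent space of $\cN$ at $p_*$. Then $(x,\Phi)$ is a coordinate system near $p_*$. As $\Phi=\tau\nu$, the point $p$ is a smooth function of $(x,\nu,\tau)$, also across $\tau=0$. By the inverse function theorem we may replace $\nu$ by $e=\nu-\nu_0(p)$ near $(0,\nu_0(p_*),0)$. For $\tau>0$, the variables $(x,e,\tau)$ are smooth local coordinates on parameter space. By \eqref{e:slow} and \eqref{e:err},
\[
\dot x=f,\qquad \dot\tau=-c_m\tau+\tau^2\ell_1,\qquad \tau\dot e=-\Gamma e+\tau g .
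\]
Here $f,\ell_1,\Gamma,g$ are smooth in $(x,e,\tau)$ near $0$, with $\partial_xf(0)=-\mathcal H$, $c_m\ge0$ and $\Gamma(0)\succeq c_0I\succ0$.

For small $\eta>0$ consider the convex region
\[
\mathcal T=\{\|x\|<\eta,\ 0<\tau<\eta,\ \|e\|<C_*\tau\}.
\]
By \eqref{e:fast} and \eqref{e:err}, we can choose $C_*$, depending only on local bounds for $g$ and $\Gamma^{-1}$, with the following property. Every trajectory with active set $S$ whose limit lies in the neighborhood $\{\|x\|<\eta\}$ of $p_*$ in $\cN$ eventually stays in $\mathcal T$.

\emph{Step 2: the states that never leave $\mathcal T$ form a null set.} Take two solutions that stay in $\mathcal T$ for all $t\ge0$, and let $\Delta$ denote the first minus the second. In $\mathcal T$, $\dot e$ is bounded, and $\tau_1\Delta\dot e=\Delta(\tau\dot e)-\dot e_2\,\Delta\tau$. The mean value theorem gives, with constants independent of $\eta$ and of the solutions,
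\begin{align*}
\Delta\dot x&=-\mathcal H\Delta x+O\big(\eta\|\Delta x\|+\|\Delta e\|+|\Delta\tau|\big),\\
\Delta\dot\tau&=-c_m\Delta\tau+O\big(\eta(\|\Delta x\|+\|\Delta e\|+|\Delta\tau|)\big),\\
\tau_1\Delta\dot e&=-\Gamma(0)\Delta e+O\big(\eta\|\Delta x\|+\eta\|\Delta e\|+|\Delta\tau|\big).
\end{align*}
Split $x=(x_+,x_-)$, where $x_+$ is the component in the negative eigenspaces of $\mathcal H$. Let $\theta>0$ be such that all negative eigenvalues are at most $-3\theta$. For $N\ge1$ put
\[
X_+=\|\Delta x_+\|,\qquad X_-=\max\big(\|\Delta x_-\|,\ N\|\Delta e\|,\ N^2|\Delta\tau|\big).
\]
Choose $N$ large and then $\eta$ small. Whenever $X_-\le X_+$ and $X_+>0$, the three equations give, at points where the norms involved are nonzero,
\begin{gather*}
\dot X_+\ge\big(3\theta-C(\eta+1/N)\big)X_+\ge2\theta X_+,\\
\frac d{dt}\|\Delta x_-\|\le C(\eta+1/N)X_+\le\theta X_+,\qquad \frac d{dt}N^2|\Delta\tau|\le CN^2\eta X_+\le\theta X_+ .
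\end{gather*}
If in addition $N\|\Delta e\|=X_+$, then
\[
\tau_1\frac d{dt}\|\Delta e\|\le\big(-c_0/N+C\eta+C/N^2\big)X_+<0 .
\]
So if $X_+>X_-$ at time $0$, none of the three terms in $X_-$ can catch up with $X_+$. Then $X_+$ grows exponentially forever, which contradicts $\|x\|<\eta$. Hence any two states that never leave $\mathcal T$ satisfy $X_+\le X_-$. Such states lie on the graph of a Lipschitz function of $(x_-,e,\tau)$, which is a null set.

\emph{Step 3: covering.} There are finitely many sets $S$. For each of them, countably many of the neighborhoods from Step 1 cover all strict saddles. A trajectory that converges to one of these saddles lies, at some integer time $n$, in one of the countably many null sets from Step 2. The time-$n$ map of the flow is a diffeomorphism onto its image, so the corresponding initializations form a null set.

Strict saddles with $\gamma>0$, for $L$ or for $L_1$, are ordinary strict saddles of a smooth gradient flow. Steps 2 and 3 apply to them with $x$ the displacement from the saddle and with $e$ and $\tau$ deleted.
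\end{proof}

\end{document}
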